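# GRAFT: Sharp Minimax Power of Distance Assisted Testing for Sparse Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypotheses often come with a distance matrix, and close hypotheses tend to be null or alternative together. We determine how much power this information provides in a sparse Gaussian model. Each hypothesis is alternative with probability $\pi\to0$. Given that one hypothesis is alternative, an unknown nondecreasing function of distance bounds the chance that another is null. The test statistics are conditionally independent, with signal strength $\mu$.

Put $\lambda=\log(1/\pi)$, and suppose that at least $\lambda$ alternatives are expected and $\mu^2\gg\sqrt\lambda\log\lambda$. For every distance matrix, the minimax fraction of missed alternatives at false discovery rate $\alpha$ is then $(1-\alpha)\Gamma+o(1)$, where $\Gamma$ is the value of an explicit linear program. A new procedure, Graph and Rank Assisted FDR Testing (GRAFT), attains $\Gamma+o(1)$ using only the order of each hypothesis's neighbors. A coin flip supplies the factor $1-\alpha$. With independent null P-values, GRAFT controls the false discovery rate in finite samples, even if the distances mislead.

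For arbitrary $\mu\to\infty$, the minimax formula holds up to an arbitrarily small relative change in $\mu$. We also find the worst-case order of the factor lost by keeping only an aggregation tree and its diameter bounds.

**Keywords:** multiple testing, false discovery rate, distance matrix, minimax power, fractional partition

## 1. Introduction

A multiple testing procedure tries to find many alternative hypotheses while keeping the false discovery rate (FDR) small. When the individual signals are weak, it needs information beyond the P-values. A distance matrix is a common source, because neighboring brain regions or related microbial sequences often share their null or alternative status.

Li, Sung and Xie (2023) call this pattern *co-status*. Their procedure, DART, turns the matrix into a tree and tests aggregated P-values on its nodes. They prove asymptotic FDR control under conditions that limit the nodes mixing nulls with alternatives. They ask for finite-sample control, and for a method that stays valid under misleading distances while gaining power from informative ones. These requests rest on a more basic question: *how much power is a given distance matrix worth, and which procedure obtains all of it?*

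We answer this question for sparse Gaussian signals with independent noise. All hypotheses are equally likely to be alternative, and the distances constrain only pairwise co-status probabilities. We assume no dimension, cluster shape or Markov property. Under the sparsity and signal conditions of Section 4, the minimax fraction of missed alternatives at FDR level $\alpha$ is

$$
(1-\alpha)\,\max_x\ \frac1m\sum_S x_S\,|S|\;\Phi\Big(\sqrt{2\log(1/\pi)}-\mu\sqrt{|S|}\Big)+o(1).
$$

Here $x$ ranges over the fractional partitions of the $m$ hypotheses that separate each pair no more often than its distance permits. The error is uniform over distance matrices. A single procedure, GRAFT, attains this value after a coin flip. It does not know $\pi$, $\mu$, or how distances translate into probabilities. The formula also measures the information lost when a matrix is reduced to a tree.

Three lines of earlier work are relevant.

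- *Testing with spatial information.* Zhang et al. (2011) aggregate neighboring P-values. DART2 (Xie and Li, 2024) adds a refining stage to DART and gives asymptotic FDR control under misleading trees. Finite-sample control without a correct structural model is already available (Lei and Fithian, 2018; Zhao and Sun, 2023). Power optimality has been studied under specified models, such as hidden Markov chains (Sun and Cai, 2009) and smooth prior probabilities (Perets and Mannor, 2026). Our contribution is the sharp minimax power for an arbitrary distance matrix, attained together with finite-sample control.

- *Minimax theory.* Without side information, Arias-Castro and Chen (2017) located the testing boundary for thresholding rules, and Abraham et al. (2024) found the sharp minimax constant. Our formula reduces to that constant when the distances are uninformative. Work on structured signals includes cluster detection (Arias-Castro et al., 2011), clustered sequences (Cao and Wu, 2021) and partition recovery on graphs (Yu et al., 2021). We know of no earlier sharp power formula for general distance matrices. Nie and Wu (2023) analyze the gain from randomization under an FDR constraint.

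- *Methods that we borrow.* Searching small connected subgraphs is the idea of graphlet screening (Jin et al., 2014). Our last step is a reshaped step-up rule (Blanchard and Roquain, 2008), and one proof uses randomized selection in the spirit of Tian and Taylor (2018). Fractional partitions appear in the theory of hyperfinite graphs (Lovász, 2020). We also use graph sparsifiers (Batson et al., 2012), random metric partitions (Calinescu et al., 2005) and random trees (Fakcharoenphol et al., 2004). Localizing such constructions to nearest neighbors follows Abraham et al. (2007).

## 2. Preliminaries

The index set $[m]$ is divided into nulls $\Omega_0$ and alternatives $\Omega_1$. Hypothesis $i$ has a P-value $T_i$ and a statistic $Z_i=\bar\Phi^{-1}(T_i)$, where $\bar\Phi=1-\Phi$ is the standard Gaussian tail function. For a rejection set $\mathcal R$, let

$$\mathrm{FDP}=\frac{|\mathcal R\cap\Omega_0|}{\max(|\mathcal R|,1)},\qquad \mathrm{FDR}=\mathrm E(\mathrm{FDP}).$$

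We observe a symmetric nonnegative matrix $D=(d_{ij})$. Let $g$ be a nondecreasing function with values in $[0,1]$. Put $q_{ij}=g(d_{ij})$ for $i\ne j$, $q_{ii}=0$, and $Q=(q_{ij})$. The class $\mathcal P(Q,\pi,\mu)$ contains all joint laws of $(\Omega_1,T)$ with the following properties.

- **(M1)** For all $i\neq j$, $\mathrm P(i\in\Omega_1)=\pi$ and $\mathrm P(j\in\Omega_0\mid i\in\Omega_1)\le q_{ij}$.
- **(M2)** Given $\Omega_1$, the P-values are independent. Nulls satisfy $\mathrm P(T_i\le t\mid\Omega_1)\le t$, and each alternative $Z_i$ is stochastically at least $\mathrm N(\mu,1)$.

Under (M1) no hypothesis is favored in advance, so the side information is purely pairwise. The choice $g\equiv1$ makes the distances uninformative. We measure the loss of power by the *miss rate*

$$\mathrm{MR}=\mathrm E|\Omega_1\setminus\mathcal R|\,/\,(\pi m).$$

Throughout, write

$$\lambda=\log(1/\pi),\qquad \kappa=2\lambda/\mu^2,\qquad \psi_\mu(n)=\Phi\big(\sqrt{2\lambda}-\mu\sqrt n\big).$$

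The function $\psi_\mu$ falls from near one to near zero around the critical cluster size $n=\kappa$.

**Definition 1 (Value of a distance matrix)** *For weights $x_S\ge0$ on the nonempty subsets of $[m]$, put*

$$w_i=\sum_{S\ni i}x_S,\qquad \sigma_{ij}=\sum_{S\ni i,\ S\not\ni j}x_S .$$

*We call $x$ a fractional partition for $Q$ if $w_i=1$ and $\sigma_{ij}\le q_{ij}$ for all $i,j$. For $f:\mathbb N\to[0,1]$, let*

$$\Gamma_f(Q)=\max_x\ \frac1m\sum_S x_S|S|f(|S|),\tag{1}$$

*where the maximum is over these fractional partitions. We write $\Gamma(Q,\mu)$ when $f=\psi_\mu$, and $\Gamma_k(Q)$ when $f(n)=I(n\le k)$.*

The program is feasible because all weight can be placed on $[m]$. Its value lies in $[0,1]$.

## 3. GRAFT Algorithm Description

Stage I converts the distances into graphs of small degree (Section 3.1). Stage II weights each hypothesis by the evidence connected to it and applies a step-up rule (Section 3.2). Section 3.3 gives an illustration.

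### 3.1 Distance Matrix and Neighbor Graphs

A nearest-neighbor graph can have very large degrees, because one hypothesis may be near many others. We call such a hypothesis a hub. Instead of joining a hub to the hypotheses that point to it, we join those hypotheses to one another in small blocks.

> **Algorithm 1: Build the neighbor graphs.**
>
> **Data:** $D$ and the number of layers $L$. **Result:** graphs $G_1,\dots,G_L$ on $[m]$.
>
> For each $\ell\in[L]$:
> 1. Let $\mathcal N(i)$ contain the $\min(\ell^2,m-1)$ other hypotheses nearest to $i$, with ties broken by index.
> 2. For each $v$, let $\mathcal F(v)=\{i:v\in\mathcal N(i)\}$.
> 3. If $|\mathcal F(v)|\le\ell^4$, join $v$ to every member of $\mathcal F(v)$.
> 4. Otherwise $v$ is a hub. Split $\mathcal F(v)$ into blocks of sizes between $\ell^4$ and $2\ell^4$, and join all pairs within each block.

Every degree in $G_\ell$ is at most $\ell^4+2\ell^6\le\Delta_\ell:=3\ell^6$.

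### 3.2 Weighted Testing on the Graphs

**Neighbor scores.** For $1\le n\le\ell\le L$, let

$$A_i^{(\ell,n)}(T)=\max_S\sum_{j\in S\setminus\{i\}}Z_j.\tag{2}$$

The maximum is over the connected sets $S\ni i$ of $G_\ell$ such that $|S|=n$ and $T_j\le1/(2\Delta_\ell)$ for all $j\in S\setminus\{i\}$. An empty sum is $0$ and an empty maximum is $-\infty$. The score does not depend on $T_i$, and it is nonincreasing in every other P-value.

**Ranks.** Let $T^{i\to0}$ be $T$ with its $i$th entry replaced by zero. Define

$$N_i^{(\ell,n)}=\#\big\{j\in[m]:A_j^{(\ell,n)}(T^{i\to0})\ge A_i^{(\ell,n)}(T)\big\}.\tag{3}$$

This rank also does not depend on $T_i$.

**Weights.** For $0<r\le m$, put

$$\eta(r)=\{2+\log(m/r)\}^2,\qquad \varphi(r)=r\,\eta(r),\qquad \beta(r)=r/\eta(r).$$

Both $\varphi$ and $\beta$ are increasing, and $\int_0^m dr/\varphi(r)=1/2$. The weight of hypothesis $i$ is

$$W_i=\max_{n\le\ell\le L}\ \frac1{\ell^3\,\varphi(N_i^{(\ell,n)})}.\tag{4}$$

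> **Algorithm 2: Weighted step-up testing.**
>
> **Data:** $T$, the graphs, and a level $\alpha$. **Result:** $\mathcal R$.
> 1. Compute the weights from (2)–(4).
> 2. Find the largest $\hat r\in[m]$ with $\#\{i:T_i\le\alpha W_i\beta(\hat r)\}\ge\hat r$.
> 3. Return $\mathcal R=\{i:T_i\le\alpha W_i\beta(\hat r)\}$, or $\emptyset$ if there is no such $\hat r$.

### 3.3 A Toy Example to Illustrate GRAFT

This informal example ignores logarithmic factors. Place the hypotheses on a cycle, and let each alternative have a P-value near $\pi^{0.3}$. The procedure of Benjamini and Hochberg (1995) needs P-values near $\pi$, so it finds almost nothing.

Suppose many alternatives occur in runs of four. For a member of such a run, the other three have an aggregated P-value near $\pi^{0.9}$. Its rank is therefore about $m\pi^{0.9}$. With about $\pi m$ rejections, its cutoff is near $\pi^{0.1}$, and it is rejected. For a run of three the cutoff is near $\pi^{0.4}$, which is too small.

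A null next to a long run also receives a high score. It must still pass its own cutoff, and this protects the FDR.

### 3.4 Tuning Parameter and Computation

We set $L=\lceil\sqrt{\log m}\rceil$ for $m\ge2$. No other parameter needs to be chosen.

A connected set of size $n$ is covered by a walk of length $2(n-1)$ from any of its vertices. Hence each vertex of $G_\ell$ lies in at most $\Delta_\ell^{2(n-1)}=m^{o(1)}$ such sets. Replacing one P-value by zero changes $m^{o(1)}$ scores. Given the neighbor lists, GRAFT therefore takes $m^{1+o(1)}$ operations.

## 4. Validity and Minimax Optimality

**FDR control.** Validity needs one condition, which does not involve the distances.

- *Condition 1. Valid nulls.* The set $\Omega_0$ is fixed, and each $i\in\Omega_0$ satisfies $\mathrm P(T_i\le t\mid T_j,\ j\ne i)\le t$ for all $t\ge0$.

This holds if the null P-values are super-uniform, mutually independent, and independent of the alternatives. We call a procedure *$\alpha$-valid* if its FDR is at most $\alpha$ whenever Condition 1 holds.

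**Theorem 2** *For every $m\ge2$, every $D$ and every $\alpha\in(0,1)$, GRAFT is $\alpha$-valid.*

**Minimax power.** Define

$$\mathfrak M_\alpha(Q,\pi,\mu)=\inf_{\alpha\text{-valid procedures}}\ \sup_{\mathcal P(Q,\pi,\mu)}\mathrm{MR}.$$

The competing procedures may be randomized and may know $Q$, $\pi$ and $\mu$. All parameters may vary as $m\to\infty$.

- *Condition 2. Sparse but numerous alternatives.* $\pi\to0$ and $\pi m\ge\lambda$.
- *Condition 3. Signal strength.* $\mu^2/(\sqrt\lambda\log\lambda)\to\infty$.

These conditions include $\pi=m^{-a}$ and $\mu=\sqrt{2r\log m}+b$ for all fixed $a\in(0,1)$, $r>0$ and $b\in\mathbb R$. They also allow $\kappa\to\infty$.

**Theorem 3** *Assume Conditions 2 and 3, and let $1/\lambda\le\alpha<1$. The following statements hold uniformly over $D$ and $g$.*

*(a) GRAFT satisfies $\sup_{\mathcal P(Q,\pi,\mu)}\mathrm{MR}\le\Gamma(Q,\mu)+o(1)$.*

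*(b) The minimax miss rate is*

$$\mathfrak M_\alpha(Q,\pi,\mu)=(1-\alpha)\,\Gamma(Q,\mu)+o(1).$$

The factor $1-\alpha$ arises because the FDR is an expectation, so a procedure may reject everything with probability almost $\alpha$. Part (b) shows that this uninformative device accounts for the whole gap between GRAFT and the minimax rate. If $\alpha\to0$ with $\alpha\ge1/\lambda$, GRAFT itself is asymptotically minimax for all $g$ at once.

Fractional partitions enter both halves of the proof. Activating the sets of a fractional partition independently gives a law in the class, and its small sets cannot be discovered. Conversely, under any law in the class, the probabilities of the small alternative components of $G_\ell$ nearly satisfy the constraints of (1). GRAFT discovers almost all alternatives in the larger components.

**Weaker signals.** The same program determines the required signal strength to first order whenever $\mu$ diverges.

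**Theorem 4** *Assume Condition 2 and $\mu\to\infty$. Fix $\alpha,\epsilon\in(0,1)$. Uniformly over $Q$,*

$$(1-\alpha)\Gamma(Q,\mu)-o(1)\le\mathfrak M_\alpha(Q,\pi,\mu)\le(1-\alpha)\Gamma\big(Q,(1-\epsilon)\mu\big)+o(1).$$

This upper bound uses a different procedure. That procedure knows $Q$, $\pi$ and $\mu$, and we do not claim that it is computationally efficient.

## 5. Examples and the Cost of an Aggregation Tree

Suppose $\mu=\sqrt{2r\lambda}$, where $r\in(0,1)$ is fixed and $1/r$ is not an integer. Then $\psi_\mu(n)\to I(n\le k)$ uniformly in $n$, with $k=\lfloor1/r\rfloor$. Hence $\Gamma(Q,\mu)=\Gamma_k(Q)+o(1)$, and the optimal power is asymptotically a step function of $r$.

**Example 1 (Uninformative distances).** If $g\equiv1$, the partition into singletons is optimal. For $\mu=\sqrt{2\lambda}+b$ we obtain $\Gamma=\bar\Phi(b)$, the constant of Abraham et al. (2024).

**Example 2 (Nearest neighbors).** If $1/2<r<1$, only singletons count. The weight of $\{i\}$ is at most $\min_{j\ne i}q_{ij}$, and Lemma 6 below shows that these bounds can be met together. Thus

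$$\Gamma_1(Q)=\frac1m\sum_i\min_{j\ne i}q_{ij}.$$

**Example 3 (Isoperimetry).** Take a connected graph of degree $\Delta$ whose automorphisms act transitively on ordered adjacent pairs. Let $q_{ij}=\min\{1,\varepsilon\operatorname{dist}(i,j)\}$, and let $\partial S$ be the set of edges leaving $S$. For $k<m$,

$$\Gamma_k(Q)=\min(1,\varepsilon/\chi_k),\qquad \chi_k=\min_{1\le|S|\le k}\frac{|\partial S|}{\Delta|S|}.$$

For the upper bound, sum the constraints over ordered adjacent pairs to get $\sum_Sx_S|\partial S|\le\varepsilon m\Delta$. For the lower bound, spread weight equally over the images of a minimizing set so that $w_i=\min(1,\varepsilon/\chi_k)$. Then $\sigma_{ij}\le\varepsilon$ for adjacent pairs. The triangle inequality for $\sigma$ gives the other constraints, and Lemma 6 applies. On a cycle, $\Gamma_k=\min(1,\varepsilon k)$.

**Aggregation trees.** Suppose now that $Q$ is a metric. Consider an aggregation tree whose nodes carry upper bounds on their $Q$-diameters, increasing toward the top and capped at one. Let $u_{ij}$ be the bound of the smallest node containing $i$ and $j$, or $1$ if there is none.

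Then $U=(u_{ij})$ is an ultrametric, meaning $u_{ij}\le\max(u_{iv},u_{vj})$, and $Q\le U\le1$ entrywise. We call any such ultrametric a *tree summary* of $Q$. The laws compatible with the summary form the class $\mathcal P(U,\pi,\mu)$, so its value is $\Gamma(U,\mu)$.

**Theorem 5** *(a) There is an absolute constant $C$ such that, for all $\pi\in(0,1)$ and $\mu>0$, every metric $Q\le1$ has a tree summary $U$ with*

$$\Gamma(U,\mu)\le C\log(2+\kappa)\,\Gamma(Q,\mu)+\pi.$$

*(b) Assume Condition 2, $\mu\to\infty$ and $\kappa\to\infty$. There are metrics $Q$ for which $\Gamma(Q,\mu)=O(1/\log\kappa)$, while $\Gamma(U,\mu)\to1$ uniformly over all tree summaries $U$.*

The logarithmic factor in (a) is therefore of the best possible order. In (b), the full matrix allows almost all alternatives to be found, while no tree summary guarantees more than the coin flip. The theorem compares the guarantees available from the two inputs. It does not say that a tree-based rule fails under every law.

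## 6. Conclusion and Discussion

In the sparse Gaussian model, the worth of a distance matrix is determined by how far the hypotheses can be broken into small sets without separating close pairs too often. Under Conditions 2 and 3, neighbor orderings suffice to obtain this value. Finite-sample FDR control and adaptation to $g$, $\pi$ and $\mu$ cost nothing asymptotically.

The power results are asymptotic. GRAFT's logarithmic factors were chosen to make the proofs short and may be conservative for moderate $m$. We have not evaluated it numerically. Dependent null P-values, bounded $\mu$, and adaptation throughout the range of Theorem 4 are not covered.

## Appendix A. More Definitions

Weights $x_S\ge0$ form a *partial solution* for $Q$ if $w_i\le1$ and $\sigma_{ij}\le q_{ij}$ for all $i,j$. For a graph $G$, let $\mathcal C(G)$ be the set of connected components of the subgraph induced by $\Omega_1$.

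For a metric $Q$ and an integer $k\ge1$, let $\rho(i)$ be the distance from $i$ to its $2k$th nearest other point. If $m\le2k$, set $\rho\equiv1$. Then $|\rho(i)-\rho(j)|\le q_{ij}$, and at most $2k$ points lie at distance less than $\rho(i)$ from $i$.

We repeatedly use $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. In particular,

$$\psi_\mu(n)\le\pi\quad\text{for } n\ge4\kappa.\tag{5}$$

## Appendix B. Proofs of Main Theorems

The following lemmas are proved in Appendix S1.

**Lemma 6** *Every partial solution can be increased to a fractional partition. Its objective value in (1) is therefore at most $\Gamma_f(Q)$.*

**Lemma 7** *Under (M1), for every $\ell\ge2$ and $f:\mathbb N\to[0,1]$,*

$$\mathrm E\sum_{S\in\mathcal C(G_\ell),\ |S|\le\ell}|S|f(|S|)\le\pi m\{\Gamma_f(Q)+2/\ell\}.$$

**Lemma 8** *Under the assumptions of Theorem 3, let $\ell=\lceil\max(4\kappa,\log\lambda)\rceil$. Uniformly over $D$, $\Omega_1$ and the conditional laws in (M2), GRAFT satisfies*

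$$\mathrm E\big(|\Omega_1\setminus\mathcal R|\ \big|\ \Omega_1\big)\le\sum_{S\in\mathcal C(G_\ell),\ |S|\le\ell}|S|\psi_\mu(|S|)+o(1)\,(|\Omega_1|+\pi m).$$

**Lemma 9** *Assume Condition 2 and $\mu\to\infty$. For each $Q$, there is a law in $\mathcal P(Q,\pi,\mu)$ under which every procedure with $\mathrm E(\mathrm{FDP})\le\alpha$ has $\mathrm{MR}\ge(1-\alpha)\Gamma(Q,\mu)-o(1)$. The error is uniform in $Q$, $\alpha$ and the procedure.*

**Lemma 10** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. For every $Q$ and $f$, some graph $G^*$ with at most $C_\delta m$ edges satisfies, under every law obeying (M1),*

$$\mathrm E\sum_{S\in\mathcal C(G^*)}|S|f(|S|)\le(1+\delta)\,\pi m\,\Gamma_f(Q).$$

**Lemma 11** *For every metric $Q\le1$ and integer $k\ge1$, there are a random partition of $[m]$ into pieces and a random tree summary $U$ with the following properties, where $C$ is an absolute constant.*

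*(a) The probability that $i$ and $j$ lie in different pieces is at most $C\log(2k)\,q_{ij}/\rho(i)$.*

*(b) $\mathrm E\{u_{ij}\,I(i,j\text{ lie in the same piece})\}\le C\log(2k)\,q_{ij}$.*

*(c) If $m>2k$, each $i$ has at least $2k$ other points $j$ with $u_{ij}\le484\rho(i)$.*

**Proof of Theorem 2.** Fix $(\ell,n)$ and omit these superscripts. Monotonicity of the scores gives $N_i\ge\#\{j:A_j(T)\ge A_i(T)\}$. The hypothesis with the $r$th largest score therefore has $N_i\ge r$. Hence

$$\sum_i\frac1{\varphi(N_i)}\le\sum_{r=1}^m\frac1{\varphi(r)}\le\frac12 .$$

Summing over $n\le\ell\le L$ gives $\sum_iW_i\le\frac12\sum_\ell\ell^{-2}\le1$.

If $\mathcal R\ne\emptyset$, then $1/|\mathcal R|\le1/\hat r=\int_{\hat r}^\infty z^{-2}dz$. Since $\beta$ is increasing,

$$\mathrm{FDP}\le\sum_{i\in\Omega_0}\int_0^\infty z^{-2}\,I\{T_i\le\alpha W_i\beta(z\wedge m)\}\,dz.$$

The weight $W_i$ does not depend on $T_i$. Condition 1 now yields

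$$\mathrm{FDR}\le\alpha\,\mathrm E\Big(\sum_iW_i\Big)\int_0^\infty\frac{\beta(z\wedge m)}{z^2}\,dz\le\alpha\Big(\frac12+\frac14\Big)\le\alpha.\qquad\blacksquare$$

**Proof of Theorem 3.** Take expectations in Lemma 8 and apply Lemma 7 with $f=\psi_\mu$. Since $\ell\to\infty$, this proves (a).

For the upper bound in (b), reject everything with probability $\alpha-1/\lambda$, and otherwise run GRAFT at level $1/\lambda$. This procedure is $\alpha$-valid by Theorem 2. By (a), its miss rate is at most $(1-\alpha)\Gamma(Q,\mu)+o(1)$.

Under (M2), Condition 1 holds conditionally on $\Omega_1$. Lemma 9 therefore applies to every $\alpha$-valid procedure and gives the lower bound. ∎

**Proof of Theorem 4.** The lower bound is Lemma 9. For the upper bound, fix $0<\delta<\min(\epsilon/3,1/10)$. Take $G^*$ from Lemma 10 with $f=\psi_{(1-3\delta)\mu}$, and put

$$k=\kappa/(1-5\delta),\qquad t=\bar\Phi((1-\delta)\mu).$$

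*The procedure.* Let $B_i=I(T_i\le t)$ and $B_i'=\max(B_i,\zeta_i)$, where the $\zeta_i$ are independent external Bernoulli$(\mu t)$ variables. Let $\mathcal S$ consist of $\emptyset$ and all sets whose induced components in $G^*$ have at least $k$ vertices. This family is closed under unions. With a fixed rule for ties, choose $\hat S\in\mathcal S$ to maximize

$$F(S)=\sum_{i\in S}\{B_i'-1+\delta-\deg(i)/\mu\}.$$

Reject $\{i\in\hat S:B_i=1\}$ if this set has at least $|\hat S|/\sqrt\mu$ members. Otherwise reject nothing.

*Validity.* Put $V_i=I(i\in\hat S)/\max(|\hat S|,1)$, and let $V_i^+$ be its value when $B_i'$ is set to one. Then $V_i^+$ depends on neither $T_i$ nor $\zeta_i$. For a null $i$,

$$\mathrm E(B_iV_i)=\mathrm E(B_iV_i^+)\le t\,\mathrm EV_i^+=\mu^{-1}\mathrm E(\zeta_iV_i^+)\le\mu^{-1}\mathrm EV_i .$$

Since $\mathrm{FDP}\le\sqrt\mu\sum_{i\in\Omega_0}B_iV_i$ and $\sum_iV_i\le1$, the FDR is at most $\mu^{-1/2}$.

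*Size of $\hat S$.* Condition on $\Omega_1$, and let $n\ge\max(\pi m,|\Omega_1|/\delta)$. Suppose $S\in\mathcal S$ has size $n$ and $F(S)\ge0$. Then its degrees sum to at most $\mu n$, and it contains at least $(1-2\delta)n$ nulls with $B_i'=1$.

Such a set has at most $n/k$ components. Choose one root in each. The number of possible root sets is at most

$$\sum_{c\le n/k}\binom mc\le\pi^{-n/k}(1+\pi)^m\le e^{n\lambda/k+n}.$$

Given the roots, explore the edges at each vertex found and record whether the other end lies in $S$. At most $\mu n$ binary answers determine $S$, which leaves at most $2^{\mu n}$ choices. The probability that some such $S$ exists is thus at most

$$e^{n\lambda/k+n}\,2^{\mu n}\,2^n\{(1+\mu)t\}^{(1-2\delta)n}\le\exp\big[-n\{\delta\mu^2/2-O(\mu)\}\big]\le e^{-n}$$

for large $\mu$. Here we used $\lambda/k=(1-5\delta)\mu^2/2$ and $(1-2\delta)(1-\delta)^2\ge1-4\delta$. Because $F(\hat S)\ge0$, it follows that $\mathrm E|\hat S|=O(\pi m)$.

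*Power.* Let $S^*$ be the union of the members of $\mathcal C(G^*)$ of size at least $k$. Since $\hat S\cup S^*\in\mathcal S$, optimality gives $F(S^*\setminus\hat S)\le0$. Therefore

$$\delta\,\mathrm E|S^*\setminus\hat S|\le\mathrm E\sum_{i\in\Omega_1}\{1-B_i+\deg(i)/\mu\}\le\pi m\{\bar\Phi(\delta\mu)+2C_\delta/\mu\}=o(\pi m).$$

Also $f(n)\to1$ uniformly for $n<k$, because $(1-3\delta)^2<1-5\delta$. Lemma 10 then gives $\mathrm E|\Omega_1\setminus S^*|\le\pi m\{(1+\delta)\Gamma_f(Q)+o(1)\}$. Finally,

$$|\Omega_1\setminus\mathcal R|\le|\Omega_1\setminus S^*|+|S^*\setminus\hat S|+\sum_{i\in\Omega_1}(1-B_i)+|\hat S|/\sqrt\mu .$$

Since $\Gamma$ is nonincreasing in the signal strength, $\mathrm{MR}\le\Gamma(Q,(1-\epsilon)\mu)+\delta+o(1)$. Add a coin flip that rejects everything with probability $\alpha-\mu^{-1/2}$. As $\delta$ can be arbitrarily small, the theorem follows. ∎

**Proof of Theorem 5.** (a) Apply Lemma 11 with $k=\lceil4\kappa\rceil$. For each realized $U$, take an optimal fractional partition for $\Gamma(U,\mu)$ and delete its sets of size greater than $k$. Call the result $x^U$. By (5), the deletion lowers the objective by at most $\pi$.

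Each remaining set containing $i$ omits at least $k$ of any $2k$ points supplied by Lemma 11(c). Summing the constraints for these points gives $kw_i\le2k\cdot484\rho(i)$, so $w_i\le968\rho(i)$. This bound is trivial if $m\le2k$.

Use $\sigma_{ij}\le u_{ij}$ when $i$ and $j$ share a piece, and $\sigma_{ij}\le w_i$ otherwise. Lemma 11(a,b) gives $\mathrm E\sigma_{ij}\le C'\log(2k)\,q_{ij}$, where we may take $C'\log2\ge1$. Hence $\mathrm Ex^U/\{C'\log(2k)\}$ is a partial solution for $Q$. By Lemma 6,

$$\mathrm E\,\Gamma(U,\mu)\le C'\log(2k)\,\Gamma(Q,\mu)+\pi.$$

Some realization of $U$ satisfies the same bound.

(b) Let $p=2\lceil\log_2(4\kappa)\rceil$ and $k=2^{p/2}\in[4\kappa,8\kappa)$. Divide $[m]$ into copies of $\{0,1\}^p$, leaving fewer than $k^2$ points over. Within a copy, set $q_{ij}=\min\{1,10\operatorname{Ham}(i,j)/p\}$, where $\operatorname{Ham}$ is Hamming distance. Set all other distances to one.

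The edge-isoperimetric inequality for the cube states that $|\partial S|\ge|S|(p-\log_2|S|)$ (Hart, 1976). Apply it to the intersections of a set of size at most $k$ with the copies. Summing over adjacent pairs as in Example 3, and using (5), gives

$$\Gamma(Q,\mu)\le20/p+k^2/m+\pi=O(1/\log\kappa).$$

The last step uses $m\ge e^\lambda$ and $\kappa=o(\lambda)$.

For any tree summary $U$, the relation $u_{ij}<1$ is an equivalence relation. Its classes form a feasible partition for $U$. Each class is a singleton or lies in a Hamming ball of radius $p/10$. By the binary entropy bound, it has at most $2^{0.47p}=k^{0.94}=o(\kappa)$ points. On such sizes $\psi_\mu\to1$ uniformly, so $\Gamma(U,\mu)\to1$. ∎

## Appendix S1. Proofs of Lemmas

**Proof of Lemma 6.** For each nonempty $S$, add to $x_S$ the Lebesgue measure of

$$\big\{y\in(0,1):\{i:w_i<y\}=S\big\}.$$

This adds $1-w_i$ to $w_i$ and $(w_j-w_i)_+$ to $\sigma_{ij}$. Originally $w_j-w_i=\sigma_{ji}-\sigma_{ij}$. The new separation weight is thus $\max(\sigma_{ij},\sigma_{ji})\le q_{ij}$. ∎

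**Proof of Lemma 7.** Call a component $S\in\mathcal C(G_\ell)$ *closed* if $\mathcal N(i)\cap\Omega_1\subseteq S$ for every $i\in S$.

If $S$ is not closed, some $i\in S$ has an alternative $v\in\mathcal N(i)$ outside $S$. Then $v$ must be a hub, and $S$ meets one of its blocks. A block is a clique, so it meets at most one component. There are at most $m\ell^2/\ell^4$ hub–block pairs, and each hub is alternative with probability $\pi$. The components of size at most $\ell$ that are not closed therefore contain at most $\pi m/\ell$ hypotheses in expectation.

For $|S|\le\ell$, put $x_S=\mathrm P(S\text{ is a closed component})/\pi$, and set the other weights to zero. Components are disjoint, so $w_i\le1$. For $j\in\mathcal N(i)$, closedness gives

$$\sigma_{ij}\le\mathrm P(i\in\Omega_1,\ j\in\Omega_0)/\pi\le q_{ij}.$$

Now let $j\notin\mathcal N(i)\cup\{i\}$. Then $|\mathcal N(i)|=\ell^2$, and $q_{iv}\le q_{ij}$ for all $v\in\mathcal N(i)$ because $g$ is nondecreasing. A set of size at most $\ell$ omits at least $\ell^2-\ell$ of these neighbors. Hence

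$$(\ell^2-\ell)\,\sigma_{ij}\le(\ell^2-\ell)\,w_i\le\sum_{v\in\mathcal N(i)}\sigma_{iv}\le\ell^2q_{ij}.$$

So $(1-1/\ell)x$ is a partial solution. The objective value of $x$ is at most one, and Lemma 6 then bounds it by $\Gamma_f(Q)+1/\ell$. Adding the two contributions proves the lemma. ∎

**Proof of Lemma 8.** Condition 3 gives $\ell\log\ell=o(\sqrt\lambda)$. Since $\lambda\le\log m$, we have $\ell\le\min(L,\lambda)$ for large $m$. Moreover, $e^{-\mu^2/8}$ is eventually smaller than every fixed power of $1/\lambda$. Write $\Delta=\Delta_\ell$ and $s=|\Omega_1|$, and condition on $\Omega_1$ throughout.

*(i) Reduction to individual hypotheses.* The claim is immediate if $s<\pi m/\lambda$. Otherwise $m/s\le\lambda e^\lambda$, so $\eta(s)\le\eta(s/\lambda)\le4\lambda^2$ for large $m$. It follows that $\alpha\beta(s/\lambda)\ge s/(4\lambda^4)$.

Call $i$ *good* if $T_i\le W_is/(4\lambda^4)$. If at least $s/\lambda$ hypotheses are good, the step-up rule rejects all of them. In either case,

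$$|\Omega_1\setminus\mathcal R|\le\#\{i\in\Omega_1:i\text{ is not good}\}+s/\lambda.\tag{6}$$

*(ii) The score of an alternative.* By (M2), we may construct independent $Y_j\sim\mathrm N(\mu,1)$ for $j\in\Omega_1$, independent of the null P-values, with $Y_j\le Z_j$.

Fix $i\in\Omega_1$. Let $n$ be the smaller of $\ell$ and the size of its component. Choose a connected set $S\ni i$ of size $n$ in that component. With probability at least $1-\ell e^{-\mu^2/8}$, all $j\in S$ satisfy $Y_j\ge\mu/2$, and hence $T_j\le1/(2\Delta)$. We work on this event.

Put $z=\sum_{j\in S\setminus\{i\}}Y_j/\sqrt{n-1}$, with $z=0$ if $n=1$. Then $z\ge0$ and $A_i^{(\ell,n)}(T)\ge z\sqrt{n-1}$.

*(iii) Its rank.* Let $T^*$ be $T$ with all alternative P-values set to zero. By monotonicity,

$$N_i^{(\ell,n)}\le N^*(z):=\#\{j:A_j^{(\ell,n)}(T^*)\ge z\sqrt{n-1}\}.$$

For fixed $z\ge0$, the count $N^*(z)$ depends only on the null P-values. Each counted $j$ has a connected set attaining its score. There are two cases.

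If that set meets $\Omega_1$, then either $j\in\Omega_1$, or a path joins $j$ to $\Omega_1$ whose interior vertices are nulls with P-values at most $1/(2\Delta)$. The expected number of such $j$ is at most

$$s+s\sum_{a\ge1}\Delta^a(2\Delta)^{-(a-1)}\le3s\Delta.$$

Otherwise the set contains only nulls. There are at most $\Delta^{2\ell}$ such sets for each $j$, and each reaches the required sum with probability at most $e^{-z^2/2}$. Thus

$$\mathrm EN^*(z)\le M(z):=3s\Delta+m\Delta^{2\ell}e^{-z^2/2}.$$

Given the $Y_j$, Markov's inequality gives $N^*(z)\le\lambda M(z)$ with probability at least $1-1/\lambda$. On this event, put $y=\min\{m,\lambda M(z)\}$. Since $y\ge s$,

$$1/W_i\le\ell^3\varphi(y)\le\ell^3\lambda M(z)\,\eta(s)\le4\lambda^6M(z).$$

*(iv) Its cutoff.* We have $T_i\le e^{-Y_i^2/2}$. Hence $i$ is good if

$$48\lambda^{10}\Delta e^{-Y_i^2/2}+16\lambda^{11}\Delta^{2\ell}\exp\{\lambda-(z^2+Y_i^2)/2\}\le1.$$

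The first term is at most $1/2$ for large $m$, since $Y_i\ge\mu/2$. For the second, let

$$Y_S=\frac1{\sqrt n}\sum_{j\in S}Y_j,\qquad b=\frac{\log(32\lambda^{11}\Delta^{2\ell})}{\sqrt{2\lambda}}=o(1).$$

Cauchy–Schwarz gives $Y_S^2\le z^2+Y_i^2$. The second term is therefore at most $1/2$ when $Y_S\ge\sqrt{2\lambda}+b$. Since $Y_S\sim\mathrm N(\mu\sqrt n,1)$, a union bound gives

$$\mathrm P(i\text{ is not good})\le\psi_\mu(n)+b+\ell e^{-\mu^2/8}+1/\lambda.$$

If the component has more than $\ell$ members, then $n=\ell$ and $\psi_\mu(n)\le\pi$ by (5). Sum over $i\in\Omega_1$ and apply (6). ∎

**Proof of Lemma 9.** Let $x$ attain $\Gamma=\Gamma(Q,\mu)$. Put $\theta=-\log(1-\pi)\sim\pi$ and $\ell=\lceil4\kappa\rceil=o(\lambda)$.

*(i) The law.* Draw independent $\nu_S\sim\mathrm{Poisson}(\theta x_S)$, and let $\Omega_1$ be the union of the sets with $\nu_S\ge1$. Given these counts, draw the $Z_i\sim\mathrm N(\mu I(i\in\Omega_1),1)$ independently. Then $\mathrm P(i\in\Omega_1)=\pi$, and

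$$\mathrm P(i\in\Omega_1,\ j\in\Omega_0)=(1-\pi)(1-e^{-\theta\sigma_{ij}})\le(1-\pi)\theta q_{ij}\le\pi q_{ij}.$$

So this law belongs to $\mathcal P(Q,\pi,\mu)$.

*(ii) The number of rejections.* Let $\mathcal E=\{|\mathcal R|\le\lambda\pi m\}$. Outside $\mathcal E$, either $|\Omega_1|>\sqrt\lambda\,\pi m$ or $\mathrm{FDP}\ge1-\lambda^{-1/2}$. By Markov's inequality,

$$\mathrm P(\mathcal E^c)\le\lambda^{-1/2}+\frac{\alpha}{1-\lambda^{-1/2}}=\alpha+o(1).\tag{7}$$

*(iii) Hidden sets are rarely rejected.* Call $S$ *isolated* if $\nu_S=1$ and $\nu_{S'}=0$ for all other $S'$ meeting $S$. Then

$$\mathrm P(S\text{ is isolated})=\theta x_S\,\mathrm P(S\cap\Omega_1=\emptyset).$$

Under these two events, the conditional laws of the data differ only by a mean shift on $S$. Their likelihood ratio is

$$\Lambda_S=\exp\Big(\mu\sum_{j\in S}Z_j-|S|\mu^2/2\Big).$$

For any nonnegative function $V$ of the data and the procedure's randomization, we obtain

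$$\mathrm E\{I(S\text{ is isolated})\,V\}=\theta x_S\,\mathrm E\{I(S\cap\Omega_1=\emptyset)\,\Lambda_SV\}.$$

Call $S$ *hidden* if it is isolated, $|S|\le\ell$, and $\Lambda_S\le1/(\pi\lambda^2)$. Hidden sets are disjoint. Let $\mathcal H\subseteq\Omega_1$ be their union. The identity above and $\sum_Sx_S|S\cap\mathcal R|=|\mathcal R|$ give

$$\mathrm E\{|\mathcal H\cap\mathcal R|\,I(\mathcal E)\}\le\frac{\theta}{\pi\lambda^2}\,\mathrm E\{|\mathcal R|\,I(\mathcal E)\}\le\frac{\theta m}{\lambda}=o(\pi m).\tag{8}$$

*(iv) Many alternatives are hidden.* Put $a=\sqrt{2\lambda-4\log\lambda}=\sqrt{2\lambda}-o(1)$. With $y=\mu\sqrt n$, an isolated set of size $n\le\ell$ is hidden with probability

$$p_n=\Phi\Big(\frac{a^2-y^2}{2y}\Big)\ge\Phi(a-y)\ge\psi_\mu(n)-o(1).$$

Let $X=\sum_{|S|\le\ell}\nu_S|S|p_{|S|}$. By (5) and $\sum_Sx_S|S|=m$,

$$\pi m\{\Gamma-o(1)\}\le\mathrm EX\le\theta m,\qquad \operatorname{Var}X\le\theta m\ell.$$

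The difference $X-\mathrm E(|\mathcal H|\mid\nu)$ is nonnegative. Its expectation is at most $\theta m\pi\ell$, since $\mathrm P(S\cap\Omega_1\ne\emptyset)\le\pi|S|$. Given $\nu$, the isolated sets are hidden independently, so $\mathrm E\operatorname{Var}(|\mathcal H|\mid\nu)\le\theta m\ell$. Combining these bounds with Condition 2,

$$\mathrm E\big||\mathcal H|-\mathrm EX\big|\le\theta m\pi\ell+2\sqrt{\theta m\ell}=o(\pi m).$$

Together with (7) and (8), this yields

$$\mathrm E|\Omega_1\setminus\mathcal R|\ge\mathrm P(\mathcal E)\,\mathrm EX-o(\pi m)\ge\pi m\{(1-\alpha)\Gamma-o(1)\}.\qquad\blacksquare$$

**Proof of Lemma 10.** A fractional partition has $\sigma_{ij}=\sigma_{ji}$, so its pair constraints can be written as $\sigma_{ij}+\sigma_{ji}\le2q_{ij}$. For symmetric weights $J$, write $J(\partial S)=\sum_{i\in S,\,j\notin S}J_{ij}$. Linear programming duality gives $a_i\in\mathbb R$ and $J_{ij}\ge0$ such that

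$$|S|f(|S|)\le\sum_{i\in S}a_i+J(\partial S)\quad\text{for all }S\neq\emptyset,\qquad \sum_ia_i+2\sum_{i<j}J_{ij}q_{ij}=m\Gamma_f(Q).$$

Taking $S=[m]$ shows that $\sum_ia_i\ge0$.

By Batson et al. (2012), every nonnegatively weighted graph $J$ on $m$ vertices has a reweighted subgraph $J^*$ with at most $C_\delta m$ edges such that

$$J(\partial S)\le J^*(\partial S)\le(1+\delta)J(\partial S)\quad\text{for all }S.$$

Let $G^*$ be the support of $J^*$. No edge of $G^*$ joins two members of $\mathcal C(G^*)$, so their $J^*$-boundaries sum to $J^*(\partial\Omega_1)$. Therefore

$$\sum_{S\in\mathcal C(G^*)}|S|f(|S|)\le\sum_{i\in\Omega_1}a_i+(1+\delta)J(\partial\Omega_1).$$

By (M1), the right side has expectation at most

$$\pi\sum_ia_i+2(1+\delta)\pi\sum_{i<j}J_{ij}q_{ij}\le(1+\delta)\pi m\Gamma_f(Q).\qquad\blacksquare$$

**Proof of Lemma 11.** *(i) Pieces.* We use the partition of Calinescu et al. (2005) with variable radii. Draw $\tau$ uniformly from $[1/8,1/4]$, and independently put the points in uniformly random order. Say that $c$ *captures* $i$ if $q_{ic}\le\tau\rho(c)$. Assign each point to the first $c$ that captures it. The points assigned to the same $c$ form a piece.

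The piece $K$ of $c$ has at most $2k$ points and diameter at most $\rho(c)/2$. Its members satisfy $\rho(i)\ge3\rho(c)/4$. Hence

$$\operatorname{dia}(K)\le\rho(K):=\min_{i\in K}\rho(i).$$

Part (a) is trivial if $q_{ij}>\rho(i)/2$, so assume otherwise. A center $c$ that can capture $i$ satisfies $q_{ic}\le\rho(i)/3$ and $\rho(c)\ge4\rho(i)/5$. The same holds with $j$ in place of $i$. Thus at most $4k$ centers can capture either point, and each has $\rho(c)\ge2\rho(i)/5$.

List these centers by increasing $\min(q_{ic},q_{jc})/\rho(c)$. The pair is separated only if the first center to capture either point captures exactly one. For the $r$th listed center, this requires $\tau$ to lie in an interval of length at most $q_{ij}/\rho(c)$. It also requires that center to precede the previous $r-1$ in the random order. The separation probability is therefore at most

$$\sum_{r\le4k}\frac{20\,q_{ij}}{r\,\rho(i)},$$

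which proves (a).

*(ii) Distances within a piece.* Fakcharoenphol et al. (2004) show that every metric on $n\ge2$ points is dominated by a random ultrametric whose expected distances are at most $C\log n$ times the original ones. Apply this in each piece $K$, and truncate the result at $\rho(K)$. The truncated ultrametric still dominates $Q$ on $K$. It defines $U$ within the pieces and gives (b).

*(iii) Distances between pieces.* In each piece $K$, choose a representative $c_K$ with $\rho(c_K)=\rho(K)$. Examine the representatives in increasing order of $\rho$. Declare $c_K$ a *leader* if no earlier leader lies within distance $10\rho(K)$. Attach each piece to the leader nearest to its representative.

If $K$ is attached to $v$, then $c_K$ is within $10\rho(K)$ of $v$. Hence all of $K$ is within $11\rho(K)$ of $v$, and $\rho(v)\le11\rho(K)$.

For $i\in K$ and $j\in K'\ne K$, set

$$u_{ij}=\min\big[1,\ 22\max\{\rho(K),\rho(K')\}\big]$$

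if the two pieces share a leader, and $u_{ij}=1$ otherwise. These values dominate $q_{ij}$ and all distances within the two pieces. Their form as a maximum then makes $U$ an ultrametric. So $U$ is a tree summary.

Finally, let $m>2k$, and let the piece of $i$ be attached to $v$. At least $2k$ points $j\ne i$ satisfy $q_{vj}\le\rho(v)$. The piece $K'$ of such a point has $\rho(K')\le2\rho(v)$, so its representative is within $3\rho(v)$ of $v$. Every other leader is more than $10\rho(v)$ from $v$, so $K'$ is attached to $v$. Since $\rho(v)\le11\rho(i)$,

$$u_{ij}\le22\max\{\rho(i),2\rho(v)\}\le484\rho(i).$$

This proves (c). ∎
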